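# A short analysis of a corrected kernel-based infeasible interior-point algorithm with full-Newton steps for $P_*(\kappa)$ horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the complexity theorem of Asadi, Zangiabadi and Mansouri for a kernel-based infeasible interior-point method for $P_*(\kappa)$ horizontal linear complementarity problems. As printed, the theorem is false. Its bound contains a nonpositive factor, and we show that no constant can replace this factor. One change to the algorithm repairs the theorem: the centering direction is divided by two. For the corrected algorithm we give a short, self-contained proof that each main iteration needs at most one centering step, assuming as before that the starting point dominates some solution. This gives the published bound with the faulty factor replaced by 3, whenever the requested accuracy is at most $0.8$ times the initial error. With other parameters, the same proof gives the order $(1+\kappa)^2n$ in place of $(1+\kappa)^3n$.

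## 1 Introduction

Since the work of Karmarkar [5], interior-point methods have been extended from linear programming (LP) to linear complementarity problems (LCPs), both monotone [8] and of class $P_*(\kappa)$ [7]. Infeasible interior-point methods (IIPMs) [6,16] start from a positive point that may violate the linear equations. For $P_*(\kappa)$-LCPs, Potra and Sheng [13] obtained an IIPM whose iteration bound has order $(1+\kappa)^2n$ times a logarithmic factor.

Roos [14] designed an IIPM for LP that takes only full-Newton steps. He later removed its centering steps [15], and Lešaja and Ozen [10] did the same for monotone LCPs. Asadi and Mansouri [1] carried the first method over to the $P_*(\kappa)$ horizontal LCP (HLCP). Recently, Lee and Yun [9] reached the order $(1+\kappa)^2n$ for $P_*(\kappa)$-LCPs with a class of directions obtained by Darvay's algebraic transformations [3].

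Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for a pair $(x,s)$ with

$$Qx+Rs=b,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{$P$}$$

We call $(y,z)$ a *null pair* if $Qy+Rz=0$. We assume throughout that $(Q,R)$ is a $P_*(\kappa)$-pair for some $\kappa\ge0$. This means that every null pair satisfies

$$y^Tz\ge-4\kappa\sum_{i:\,y_iz_i>0}y_iz_i. \tag{1}$$

Asadi, Zangiabadi and Mansouri [2] proposed an IIPM for $(P)$ based on the kernel function $\psi(t)=\frac12(t-1/t)^2$, which appears for LP in [11,12]. Put $K=1+2\kappa$, and let $M$ be the larger of the initial gap and the initial residual norm. Their Theorem 1 asserts that an $\varepsilon$-solution is found within

$$20n(1+\sqrt K)^2K^2\,N_\kappa\log\frac M\varepsilon,\qquad N_\kappa=1+\left\lceil-\frac{\log(27.124K^2)}{\log(5.4247\sqrt K)}\right\rceil, \tag{2}$$

iterations. This cannot hold as stated. The quotient of logarithms lies between 1 and 4, so $N_\kappa\le0$. Reversing the sign of the quotient gives a factor 3, 4 or 5, but the Appendix shows that the algorithm of [2] violates (2) with any constant in place of $N_\kappa$. Its centering step is twice too long. The proof in [2] treats the estimate $\delta^+\le5.4247\sqrt K\,\delta$ for the proximity $\delta$ as a contraction.

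We therefore halve the centering direction. We keep the problem class, starting point, feasibility step, proximity function, parameters and stopping rule of [2]. Under the hypothesis of [2], we prove (2) with $N_\kappa$ replaced by 3 for $\varepsilon\le0.8M$, together with a bound valid for all $0<\varepsilon\le M$.

The two estimates behind the proof are standard, and we credit them in Sect. 4. The simplification consists of three points.

- Both estimates follow from a single one-line consequence of (1).
- One lemma covers both kinds of step. The new proximity then follows from an exact identity and the triangle inequality in the classical measure $\|xs/\mu-e\|$ of [8]. We need no convexity lemma as in [2], no special proximity lemma as in [10,15], and no count of repeated centering steps as in [2,9].
- Positivity follows from the signs of a sum and a product. This replaces the continuation argument of [2,9].

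The proof quotes no outside result, not even the existence of the central path. For comparison, [2] uses fourteen lemmas, five of them quoted. The closest recent analysis [9, Sect. 4] treats a whole class of directions, uses twelve lemmas and quotes its centering estimate. Its class does not contain the feasibility direction of [2].

Sections 2 and 3 describe the perturbed problems and the algorithm. Section 4 bounds the second-order term of a step. Sections 5 and 6 apply this bound to the two kinds of step, and Sect. 7 contains the main theorem. Section 8 closes with remarks. The Appendix only shows that a correction is necessary, and the main proof does not use it.

Products, quotients and powers of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the 2-norm, and $\|(y,z)\|^2=\|y\|^2+\|z\|^2$.

## 2 Preliminaries

### 2.1 The starting point

We assume that $(P)$ has a solution $(x^*,s^*)$ with

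$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d, \tag{3}$$

where $\rho_p,\rho_d>0$. The same bounds in the 2-norm imply (3). As in [2], we put

$$x^0=\rho_pe,\qquad s^0=\rho_de,\qquad\mu^0=\rho_p\rho_d,\qquad r^0=b-Qx^0-Rs^0. \tag{4}$$

Thus $M=\max\{n\mu^0,\|r^0\|\}$. An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $\max\{x^Ts,\|b-Qx-Rs\|\}<\varepsilon$.

### 2.2 The perturbed problem

For $0<\nu\le1$, the perturbed problem has the constraints

$$b-Qx-Rs=\nu r^0,\qquad(x,s)\ge0. \tag{$P_\nu$}$$

A feasible pair is *strictly feasible* if it is positive. We always take $\mu=\nu\mu^0$. For a strictly feasible pair and a displacement $(\Delta x,\Delta s)$, we write

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s}. \tag{5}$$

## 3 The search directions

Every step has the form $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, where

$$Q\Delta x+R\Delta s=\alpha\nu r^0,\qquad s\Delta x+x\Delta s=c\mu(w^{-1}-w). \tag{6}$$

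The second equation says that $d_x+d_s=c(v^{-3}-v)=-c\,\psi'(v)$. A *feasibility step* has $(\alpha,c)=(\theta,1)$, where $\theta$ is the barrier update parameter. A *centering step* has $(\alpha,c)=(0,\frac12)$, whereas [2] uses $(0,1)$.

After a step the residual is $(1-\alpha)\nu r^0$, and

$$\frac{x^+s^+}{\mu}=(1-c)w+cw^{-1}+d_xd_s. \tag{7}$$

With $c=1$, a centering step essentially replaces $w$ by $w^{-1}$, which is no progress. With $c=\frac12$, it is the full Newton step for the equation $w^2=e$, that is, Darvay's direction [3] for the transformation $t\mapsto t^2$.

For both values of $c$ we have $sx^++xs^+=\mu\big((2-c)w+cw^{-1}\big)>0$. So $x_i^+$ and $s_i^+$ are never both negative, and hence

$$x^+s^+>0\quad\Longrightarrow\quad(x^+,s^+)>0. \tag{8}$$

### 3.1 Proximity function

The proximity function of [2] is $\delta=\delta(x,s;\mu)=\|w^{-1}-w\|$. The factorizations

$$w^{-1}-w=(e-w)(e+w^{-1})=(w^{-1}-e)(e+w)$$

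show that $\|w-e\|\le\delta$, and that

$$1.9\,\|w^{-1}-e\|\le\delta\le2.2\,\|w-e\|\qquad\text{if }\|w-e\|\le0.1. \tag{9}$$

### 3.2 Description of the algorithm

The algorithm is given in Fig. 1. One pass through the outer loop is a *main iteration*.

```
Input: accuracy ε > 0, threshold τ, update parameter θ.
(x, s) := (x⁰, s⁰);  ν := 1;  μ := μ⁰;
while max{xᵀs, ‖b − Qx − Rs‖} ≥ ε do
    take the step (6) with (α, c) = (θ, 1);
    ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while δ(x, s; μ) ≥ τ do
        take the step (6) with (α, c) = (0, 1/2);
return (x, s).
```

**Fig. 1** The corrected algorithm

### 3.3 The values for $\theta$ and $\tau$

We treat the parameters of [2],

$$\tau=\frac1{10K^2},\qquad\theta=\frac1{20n(1+\sqrt K)^2K^2}, \tag{10}$$

and also the choice

$$\tau=\frac1{10K},\qquad\theta=\frac1{80nK^2}. \tag{11}$$

In either case put $\sigma=\sqrt{\tau/(10K)}$. Using $(1+\sqrt K)^2\ge4\sqrt K$ for (10), we have

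$$10K\sigma^2=\tau\le\sigma\le\frac1{10K},\qquad 8Kn\theta\le\sigma. \tag{12}$$

The proof of the main theorem uses only these relations.

## 4 Some useful tools

The $P_*(\kappa)$ property enters only through the following lemma.

**Lemma 1** *If $(y,z)$ is a null pair and $yz=p-q$ with $p,q\ge0$, then $e^Tq\le(1+4\kappa)e^Tp$.*

*Proof* Since $y_iz_i\le p_i$ and $p\ge0$, inequality (1) gives $e^Tp-e^Tq\ge-4\kappa\,e^Tp$. □

Next we compare a feasible pair with a convex combination of the starting point and the solution. This device comes from the early IIPMs [6,16]. For $P_*(\kappa)$ versions, see [1, Lemma 4.7] and [9, Lemma 4.4].

**Lemma 2** *If $(x,s)$ is feasible for $(P_\nu)$, then $\nu(s^Tx^0+x^Ts^0)\le(1+4\kappa)(x^Ts+n\mu)$.*

*Proof* The pair $(\hat x,\hat s)=(1-\nu)(x^*,s^*)+\nu(x^0,s^0)$ is feasible for $(P_\nu)$. By (3), it lies between $\nu(x^0,s^0)$ and $(x^0,s^0)$. For each $i$, one of $x_i^*,s_i^*$ vanishes, so $\hat x_i\hat s_i\le\nu\rho_p\rho_d=\mu$. Now apply Lemma 1 to

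$$(x-\hat x)(s-\hat s)=(xs+\hat x\hat s)-(s\hat x+x\hat s).\qquad\square$$

The last tool covers both kinds of step. Inequality (13) in its proof goes back to [7, Lemma 3.4]. Shifting the direction to a null pair is also standard; compare [4] and [9, Lemma 4.6].

**Lemma 3** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\|w-e\|\le0.1$, and let $\alpha,c\ge0$. Then (6) has a unique solution, and*

$$\|d_xd_s\|\le\frac K{1.8}\,(c\delta+8.4Kn\alpha)^2.$$

*Proof* For a null pair $(y,z)$, put $\bar y=vy/x$ and $\bar z=vz/s$. Lemma 1, applied to $yz=\frac\mu4(\bar y+\bar z)^2-\frac\mu4(\bar y-\bar z)^2$, gives $\|\bar y-\bar z\|^2\le(1+4\kappa)\|\bar y+\bar z\|^2$. By the parallelogram law,

$$\|(\bar y,\bar z)\|\le\sqrt K\,\|\bar y+\bar z\|. \tag{13}$$

Since $\bar y+\bar z=(sy+xz)/(\mu v)$, the square system (6) has a trivial kernel and hence a unique solution.

The pair $(\Delta x,\Delta s)+\alpha\nu(x^0-x^*,s^0-s^*)$ is a null pair. Its scaled form is $(d_x+p,d_s+q)$, where

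$$p=\frac{\alpha\nu\,s(x^0-x^*)}{\mu v}\ge0,\qquad q=\frac{\alpha\nu\,x(s^0-s^*)}{\mu v}\ge0.$$

Both $\|p+q\|$ and $\|(p,q)\|$ are at most $L=e^T(p+q)$. Lemma 2, with $0.9e\le w\le1.1e$ and $1+4\kappa\le2K$, gives $L\le4.2Kn\alpha/\sqrt{0.9}$. Also $\|d_x+d_s\|\le c\delta/\sqrt{0.9}$. So (13) yields

$$\|(d_x,d_s)\|\le\sqrt K\,(\|d_x+d_s\|+L)+L\le\sqrt{K/0.9}\,(c\delta+8.4Kn\alpha).$$

Finally, $\|d_xd_s\|\le\frac12\|(d_x,d_s)\|^2$. □

## 5 Analysis of the centering step

**Lemma 4** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\|w-e\|\le\sigma$. Then one centering step gives a strictly feasible pair for $(P_\nu)$ with $\delta(x^+,s^+;\mu)<\tau$.*

*Proof* Put $w^+=x^+s^+/\mu$. For $c=\frac12$, identity (7) reads

$$w^+-e=\frac{(w-e)^2}{2w}+d_xd_s.$$

By (9) we have $c\delta\le1.1\sigma$. Lemma 3 and (12) then give

$$\|w^+-e\|\le\frac{\sigma^2+K(1.1\sigma)^2}{1.8}\le2K\sigma^2=\frac\tau5.$$

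The new pair is positive by (8), and its proximity is less than $\tau$ by (9). □

## 6 Analysis of the feasibility step

**Lemma 5** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\delta<\tau$. Then the feasibility step gives a strictly feasible pair for $(P_{(1-\theta)\nu})$, and $w^f=x^+s^+/((1-\theta)\mu)$ satisfies $\|w^f-e\|\le\sigma$.*

*Proof* We have $\|w-e\|\le\delta<\sigma\le0.1$. For $c=1$, identity (7) reads

$$(1-\theta)(w^f-e)=(w^{-1}-e)+d_xd_s+\theta e.$$

By (9), Lemma 3 and (12), the norm of the right side is at most

$$\frac\sigma{1.9}+\frac K{1.8}(2.05\sigma)^2+\frac\sigma8\le(0.53+0.24+0.125)\,\sigma<0.9\,\sigma.$$

Since $\theta\le1/80$, it follows that $\|w^f-e\|\le\sigma$. The new pair is positive by (8). □

## 7 Complexity analysis

We now combine the two steps to obtain the main result.

**Theorem 1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, let $(P)$ have a solution satisfying (3), and let $0<\varepsilon\le M$. Run the corrected algorithm of Fig. 1 from (4), with the parameters (10) or (11). Then all iterates are positive, each main iteration contains at most one centering step, and an $\varepsilon$-solution is returned after at most*

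$$2\left\lceil\frac1\theta\log\frac{1.1M}\varepsilon\right\rceil$$

*steps in total. If $\varepsilon\le0.8M$, this number is at most*

$$3\cdot20n\left(1+\sqrt{1+2\kappa}\right)^2(1+2\kappa)^2\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}\varepsilon$$

*for the parameters (10), and at most $240n(1+2\kappa)^2\log(M/\varepsilon)$ for the parameters (11).*

*Proof* The starting point is strictly feasible for $(P_1)$ and has $\delta=0$. By Lemmas 5 and 4 and induction, each main iteration takes at most one centering step and ends at a strictly feasible pair for the current $(P_\nu)$ with $\delta<\tau$.

After $k\ge1$ main iterations we have $\nu=(1-\theta)^k<\exp(-k\theta)$. The residual norm is at most $\nu M$, and $x^Ts\le1.1n\mu\le1.1\nu M$. This proves the first bound.

If $\varepsilon\le0.8M$, then $2\log1.1+2\theta<0.22<\log(M/\varepsilon)$. The first bound is then at most $3\theta^{-1}\log(M/\varepsilon)$. □

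For $\varepsilon>M$ no step is taken. For $\varepsilon\le M$ at least one step is taken, so no fixed multiple of $\log(M/\varepsilon)$ can be a valid bound as $\varepsilon$ increases to $M$.

## 8 Concluding remarks and further research

Once the centering direction is halved, the complexity bound of [2], with the factor 3, follows from one estimate applied to two steps.

The same estimate gives a method without centering steps, in the spirit of [10,15]. Take $c=\frac12$ in the feasibility step as well. Both (10) and (11) satisfy $8n\theta\le\tau$. So for $\delta<\tau$, identity (7) and Lemma 3 give

$$(1-\theta)\|w^f-e\|\le\frac{\sigma^2+K(1.55\sigma)^2}{1.8}+\frac\tau8<0.32\,\tau.$$

By (8) and (9), the new pair is positive and has $\delta<\tau$, so the inner loop is never entered.

The counterexample below needs large $\kappa$. We do not know whether the uncorrected algorithm has a bound of order $n\log(M/\varepsilon)$ for monotone problems.

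## Appendix: The centering step must be corrected

**Proposition 1** *For every $C>0$ there are $\kappa\ge0$ and a $P_*(\kappa)$-HLCP with $n=2$ and solution $(0,0)$ with the following property. The algorithm of [2] (Fig. 1 with $c=1$ in every step), run with $\rho_p=\rho_d=1$, the parameters (10) and $\varepsilon=M/2$, does not return an $\varepsilon$-solution within $C/\theta$ steps.*

*Proof* For large $\lambda$, put $\eta=12/\lambda^2$, $1+4\kappa=\lambda^3/12$, and

$$Q=\begin{pmatrix}1&-\lambda\\0&0\end{pmatrix},\qquad R=\begin{pmatrix}0&0\\\eta&1\end{pmatrix},\qquad b=0.$$

Null pairs satisfy $y_1z_1=-(1+4\kappa)y_2z_2$, so (1) holds. All asymptotic notation refers to $\lambda\to\infty$ with $C$ fixed, and is uniform over the steps. By (10),

$$\tau\asymp\lambda^{-6},\qquad\theta\asymp\lambda^{-9},\qquad\tau\sim\lambda^3\theta/6,\qquad\tau^2=o(\theta).$$

Suppose that the algorithm returns within $C/\theta$ steps. We show that an oscillation of $\log w_1$ grows to the threshold, and that centering cannot remove it in time.

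*Step 1: exact recurrences.* Here $\mu=\nu$, and the iterates satisfy

$$x_1=\nu+\lambda(x_2-\nu),\qquad\eta s_1+s_2=(1+\eta)\nu. \tag{14}$$

We have $M=\|r^0\|\ge\lambda-1$, while $x^Ts=O(1)$ whenever $\delta<\tau$. So the run ends with the first main iteration that makes $\nu<\frac12$.

Call a main iteration *odd* if it has an odd number of centering steps. We follow the run until it ends, or until the main iteration after the first odd one is complete, whichever happens first. Number the iterates of this part $j=0,1,\dots$, counting both kinds of step.

Define a scalar $t$ by $t=0$ initially and $t^+=-t-\log(1-\alpha)$ at each step. An even number of centering steps leaves $t$ unchanged. Hence, up to the first odd main iteration, $t$ alternates between $0$ and $-\log(1-\theta)$ at the starts of main iterations. Therefore $t=O(\theta)$ on the whole part considered.

Put $u_i=\log w_i$, $g_i=u_i-t$, $A_i=\Delta x_i/x_i$ and $B_i=\Delta s_i/s_i$. By (6) and (7),

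$$A_i+B_i=w_i^{-2}-1,\qquad g_i^+=-g_i+\log(1+w_i^2A_iB_i). \tag{15}$$

Let $f_i=w_i^{-2}-1+2\alpha$, $\gamma=\lambda x_2/x_1$ and $\beta=\eta s_1/s_2$. Since $b=0$, the pair $(\Delta x+\alpha x,\Delta s+\alpha s)$ is a null pair. Solving these linear equations gives

$$A_2+\alpha=\frac{f_2+\beta f_1}{1+\beta\gamma},\qquad A_1+\alpha=\gamma(A_2+\alpha),\qquad B_2+\alpha=\frac{\beta(\gamma f_2-f_1)}{1+\beta\gamma}. \tag{16}$$

*Step 2: growth of the oscillation.* We prove by induction that the iterates are positive and satisfy

$$\tfrac12\le x_1\le\lambda,\qquad|g_1|\le\lambda\theta x_1^2,\qquad|g_2|\le\lambda\theta. \tag{17}$$

This holds for $j=0$. Assume it for all $j\le k$. At these iterates $u_1=O(\tau)$ and $u_2=O(\lambda\theta)$. By (14), both $s_2/\nu=1+\eta(1-w_1/x_1)$ and $x_2=\nu w_2/s_2$ are $1+O(\lambda^{-2})$. Hence

$$x_1=1+(\lambda-1)(1-\nu)+O(1/\lambda),\qquad\gamma=O(\lambda/x_1),\qquad\beta=O(\lambda^{-2}/x_1). \tag{18}$$

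Thus $\beta\gamma=O(1/\lambda)$ and $\beta f_1=O(\theta x_1/\lambda)$. Now (16) gives $B_2=O(\theta)$ and $A_2=O(\theta+|g_2|)$. By (15), the quantity $\theta+|g_2|$ grows by a factor of at most $1+O(\theta)$ per step. There are at most $C/\theta$ steps, so $g_2=O(j\theta^2)=O(\theta)$ for $j\le k+1$. For $j\le k$ it follows that

$$u_2,\ A_2,\ B_2=O(\theta),\qquad A_1=O(\lambda\theta/x_1),\qquad B_1=O(\tau). \tag{19}$$

By (18), (19) and $\nu\ge(1-\theta)/2$, iterate $k+1$ is positive and satisfies the first and third conditions in (17).

For the second condition, expand

$$\log(1+w_1^2A_1B_1)=\log\big((1+A_1)(1-w_1^2A_1)\big)=-2u_1A_1-A_1^2+O(\tau^2|A_1|).$$

With (15), this gives $g_1^+=-(1+A_1)^2g_1-A_1^2+O(\theta|A_1|)$. Let $I_j$ be the value of $(-1)^jg_1/x_1^2$ at iterate $j$. Then $I_0=0$ and

$$I_{j+1}-I_j=(-1)^j\,\frac{A_1^2+O(\theta|A_1|)}{(x_1^+)^2}. \tag{20}$$

Put $j_0=\lfloor\lambda^{-1/2}/\theta\rfloor$. For $j\le j_0$ we have $x_1=O(\sqrt\lambda)$ by (18), so $\delta=O(\lambda^2\theta)<\tau$ and only feasibility steps occur. In this range $x_1\sim1+j\lambda\theta$, and both $g_2$ and $\beta f_1$ are $o(\theta)$. Moreover, $t=0$ for even $j$ and $t\sim\theta$ for odd $j$. So (16) gives

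$$x_1A_1=\lambda\theta\,\big(1+(-1)^j+o(1)\big).$$

The right side of (20) is therefore $(\lambda\theta)^2(1+j\lambda\theta)^{-4}$ multiplied by $4+o(1)$ for even $j$, and by $o(1)$ for odd $j$.

For $j>j_0$ we have $x_1\ge(1-o(1))\sqrt\lambda$. By (19), the right side of (20) is then $O(\theta^2)$, and all these terms together contribute $O(\theta)$.

Since $\lambda\theta\to0$, $j_0\lambda\theta\to\infty$ and $\int_0^\infty2(1+z)^{-4}dz=\frac23$, summation gives, for $j\le k+1$,

$$|I_j|\le\big(\tfrac23+o(1)\big)\lambda\theta,\qquad\text{and}\qquad I_j\sim\tfrac23\lambda\theta\quad\text{if }j\ge j_0. \tag{21}$$

This completes the induction.

Suppose that the part considered were the whole run. Its last iterate would have $x_1\sim\lambda/2$, and (21) would give $|u_1|\sim\lambda^3\theta/6\sim\tau$. Then $\delta\ge2|u_1|>\tau$, which is impossible at the end of a main iteration. So the part considered contains an odd main iteration and all of the next one.

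*Step 3: centering is too slow.* Let $m$ be the iterate just after the feasibility step of the first odd main iteration. There $\delta\ge\tau$ and $u_2=O(\theta)$, so (17) forces $x_1\asymp\lambda$. By (18), this holds from iterate $m-1$ onward. From then on $\gamma=O(1)$, $\beta=O(\theta/\tau)$ and $A_1=O(\theta)$, and (15) gives

$$u_1^+=-u_1-\log(1-\alpha)+A_1B_1+O(\theta\tau^2),\qquad A_1B_1=O(\theta\tau). \tag{22}$$

In particular, a feasibility step turns $u_1$ into $\theta-u_1+o(\theta)$.

Consider two consecutive centering steps. The first multiplies $\beta$ and $\gamma$ by $1+O(\tau)$. It replaces $f_1$ by $-f_1+O(\tau^2)$ and $f_2$ by $-f_2+O(\theta^2)$. By (15) and (16), the second step has

$$A_1'=-A_1+O(\theta\tau),\qquad B_1'=-B_1+O(\tau^2).$$

Thus $A_1'B_1'-A_1B_1=O(\theta\tau^2)$, and by (22) the two steps together change $u_1$ by $O(\theta\tau^2)$. Hence any $\ell\le C/\theta$ consecutive centering steps turn $u_1$ into $(-1)^\ell u_1+O(\tau^2)=(-1)^\ell u_1+o(\theta)$.

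Finally, $\delta^2=4\sinh^2u_1+4\sinh^2u_2$, so $\delta=2|u_1|+o(\theta)$ whenever $|u_1|\asymp\tau$. Let $U$ be the value of $u_1$ at iterate $m$. Since $\delta\ge\tau$ at iterate $m$ and $\delta<\tau$ at iterate $m-1$,

$$|U|\ge\tau/2-o(\theta),\qquad|\theta-U|\le\tau/2+o(\theta).$$

This forces $U>0$. The odd centering loop ends with $u_1=-U+o(\theta)$, and the next feasibility step gives $u_1=U+\theta+o(\theta)$. The next centering loop therefore ends with $\delta=2U+2\theta+o(\theta)>\tau$, which contradicts its exit condition. □
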